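# Limits of Goal-Driven Query Answering for Existential Rules with Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-driven query answering rewrites existential rules into a logic program whose chase should skip the consequences that the query does not need. We prove unconditional limits on this approach. They hold for all negation-free programs with equality and Skolem-style function terms in rule heads, evaluated by the chase for logic programs in any order. For each $k\ge 3$, we give one TGD, one EGD, a conjunctive query, and instances of size $\Theta(N^2)$ on which the full chase derives $(2+o(1))N^k$ facts, counting equalities, although $O(\log^2 N)$ facts suffice to prove all answers. For all large $N$, any fixed program either answers incorrectly or derives at least $N^k$ facts. This bound is asymptotically attained, so the best possible gain is a factor of two. We also show that no rewriting is best. For a fixed Datalog query, no program matches both plain materialization and magic sets, and every finite set of programs needs $N^k$ facts on instances where another program needs polylogarithmically many.

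## 1 Introduction

*Existential rules with equality* comprise tuple-generating dependencies (TGDs), which can invent values, and equality-generating dependencies (EGDs), which can identify them. When the *chase* terminates, one can answer a query by materializing all consequences of the rules and the data. Most of these consequences may have no bearing on the query.

Benedikt, Motik, and Tsamoura (2018) addressed this problem with a pipeline that combines singularization (Marnette 2009), a relevance analysis, and a variant of the magic sets (Bancilhon et al. 1986). Its output is a logic program with function symbols and equality. They measure its work by the number of facts that the chase derives, and they report savings of orders of magnitude. They also report queries on which magic sets are slower than plain materialization. Tsamoura and Motik (2024) extended the approach to second-order dependencies. Two questions arise. Could a better rewriting always avoid most of the irrelevant facts? Could one rewriting at least match the better of materialization and magic sets on each instance?

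Earlier results do not settle these questions. Magic sets are optimal among the methods that follow a given sideways information passing strategy (Beeri and Ramakrishnan 1991), but other rewritings exist, such as factoring (Naughton et al. 1989) and static filtering (Hanisch and Krötzsch 2026). Fattebert et al. (2026) give tight size bounds for the predicates of a Datalog program, but a rewriting may discard every predicate except the query.

The closest lower bounds concern the *arity* needed to express a query in Datalog or fixpoint logic (Afrati and Cosmadakis 1989; Beeri et al. 1990; Grohe 1996; Afrati 1997). These do not cover function symbols, which pack a tuple into one term, or equality, which collapses many terms into one. Lower bounds for choiceless computation do allow invented objects (Blass, Gurevich, and Shelah 1999; Dawar, Richerby, and Rossman 2008; OpenAI 2026). They separate polynomial from superpolynomial resources, whereas we ask for the exact cost of queries whose chase is already polynomial.

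In this paper we answer both questions negatively. The following results hold for each $k\ge3$.

- **The full chase can be optimal up to a factor of two** (Theorem 2). On a family of instances $B_N$, the chase of three rules derives $(2+o(1))N^k$ facts, almost all irrelevant. For large $N$, a fixed program that is correct on $B_N$ derives at least $N^k$ facts, and this is asymptotically tight. The program need not be correct elsewhere, so the bound covers any data-dependent choice among finitely many programs, including relevance analysis.
- **No rewriting is best** (Theorem 3). For one Datalog query and each $m\ge2$, we give $m$ families of instances. Each family has a rewriting of polylogarithmic cost. For large $N$, a fixed program is correct and derives fewer than $N^k$ facts on at most one of them. Materialization is cheap on the first family and magic sets are cheap on the last.

We know of no earlier tight bounds on derived facts that hold against rewritings with both function symbols and equality. Our bounds concern negation-free programs and the chase for logic programs, as defined in Section 2. We make no claim about the restricted chase or the core chase.

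Our queries are variants of the reachability query over $k$-cliques used by Grohe (1996). The proofs adapt the supports used for choiceless computation and the existential pebble game of Kolaitis and Vardi (1995). Infinite, highly symmetric structures were applied to Datalog by Bodirsky and Dalmau (2013). All proofs are in the appendix.

## 2 Preliminaries

A *fact* is a ground relational atom or a ground equality $s\approx s'$. A *base instance* is a finite set of function-free relational facts over designated *input predicates*. We write $\models$ for first-order entailment with true equality and without the unique name assumption. Queries are defined by a unary predicate $Q$. A constant $a$ is an *answer* of a rule set $\Sigma$ on $B$ if $\Sigma\cup B\models Q(a)$.

A *program* is a finite set of rules $H\leftarrow A_1\wedge\dots\wedge A_n$, with $n\ge0$, that satisfy three conditions.

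- Each $A_i$ is a relational atom whose arguments are variables.
- $H$ is a relational or equality atom whose arguments are variables, constants, or terms $f(\vec x)$ with $\vec x$ variables.
- Each variable of $H$ occurs in the body.

Arities, rule sizes, and recursion are unrestricted, and the chase need not terminate. For constant-free $\Sigma$, both the Skolemization $\mathsf{sk}(\Sigma)$ and the output of the pipeline of Benedikt et al. are programs. Given $\Sigma$, a program is *correct on* $B$ if it has the same answers on $B$ as $\Sigma$. It is *equivalent* to $\Sigma$ if it is correct on every base instance.

The *chase for logic programs* maintains a set $I$ of relational facts and a map $\mu$ from ground terms to their *representatives*. Initially, $I=B$ and $\mu$ is the identity. A *step* picks a rule and a substitution that maps its body into $I$, and it applies $\mu$ to each argument of the instantiated head. There are two kinds of steps.

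1. If the result is a relational fact outside $I$, the step adds it to $I$.
2. If the result is $s\approx s'$ with $s\ne s'$, the step *merges* the two terms: it replaces one by the other among the arguments of facts in $I$ and among the values of $\mu$.

Each step thus *derives* one fact. A finite run is *complete* if no further step is possible. We define $\mathsf{cost}(P,B)$ as the least number of steps in a complete run, or $\infty$ if there is none. A lower bound on the cost therefore holds for every order of steps and every choice of representatives.

**Proposition 1.** *Let a complete run of $P$ on $B$ end in $\langle I,\mu\rangle$. Let $\mathcal J$ be the structure on the representatives with relations $I$, with $c^{\mathcal J}=\mu(c)$, and with $f^{\mathcal J}(\vec s)=\mu(f(\vec s))$. Then $\mathcal J$ is a model of $P\cup B$. Moreover, $P\cup B$ entails each fact of $I$, as well as $s\approx\mu(s)$ and $s\approx s^{\mathcal J}$ for each ground term $s$.*

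We often use the following standard property. Let $\eta$ map constants to constants, fix the constants of $P$, and satisfy $\eta(B)\subseteq B'$. Then $P\cup B\models\alpha$ implies $P\cup B'\models\eta(\alpha)$ for each fact $\alpha$.

## 3 Motivation and Overview

Fix $k\ge3$ and binary input predicates $E$, $F$, $D$, and $S$. For $k$-tuples $\vec x$ and $\vec y$, we use the abbreviations

$$\mathsf{cl}(\vec x)=\bigwedge_{i<j}E(x_i,x_j),\qquad F^*(\vec x,\vec y)=\mathsf{cl}(\vec x)\wedge\mathsf{cl}(\vec y)\wedge\bigwedge_{i,j}F(x_i,y_j).$$

We define $D^*$ from $D$ in the same way. A tuple satisfying $\mathsf{cl}$ is a *clique*, and we read $S(u,x)$ as "$u$ owns $x$." The set $\Sigma_k$ consists of a TGD, an EGD, and a query:

$$\mathsf{cl}(\vec x)\to\exists z.\,T(\vec x,z)\tag{1}$$

$$F^*(\vec x,\vec y)\wedge T(\vec x,z)\wedge T(\vec y,z')\to z\approx z'\tag{2}$$

$$S(u,x_1)\wedge D^*(\vec x,\vec y)\wedge T(\vec x,z)\wedge T(\vec y,z)\to Q(u)\tag{3}$$

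Each clique describes an entity. Formula $F^*$ says that two descriptions denote the same entity, and $D^*$ says that they denote different ones. The query finds the owners of contradictory descriptions. The only source of recursion is equality.

An instance with $n$ facts has $O(n^{k/2})$ cliques (Atserias, Grohe, and Marx 2013), so the chase derives $O(n^{k/2})$ facts. To prove a matching lower bound, one might argue that every program must store facts about entire cliques, and then replace each vertex by $N$ copies. Equality obstructs both parts of this plan.

**Example 1.** The following program $P^*$ is equivalent to $\Sigma_k$.

$$f(\vec x)\approx f(\vec y)\leftarrow F^*(\vec x,\vec y)\tag{4}$$

$$U(u,f(\vec x),f(\vec y))\leftarrow S(u,x_1)\wedge D^*(\vec x,\vec y)\tag{5}$$

$$Q(u)\leftarrow U(u,z,z)\tag{6}$$

Its predicates have arity at most three. On our instances, it can do almost all of its work in $\mu$ and store only $o(N^k)$ relational facts.

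**Example 2.** A program can copy its input, replacing each constant $x$ by a term $g(x)$, and merge these terms by any rules it likes. It can then evaluate the query on the quotient, and apply the original rules only to the data owned by the candidates it finds. The quotient is a homomorphic image of the input, so no answer is lost. A program can thus perform its own relevance analysis at runtime, and merging may undo the copying of vertices.

We overcome these obstacles by building the instances from growing parts of one infinite graph, which contains every finite pattern that a program could test for without finding a contradiction (Section 4). Symmetry assigns to each value a least set of vertices on which it depends, even after merging. We show that a correct program must derive a fact or an equality that depends on a large set, and that this forces $N^k$ steps (Section 5). Sections 6 and 7 draw the consequences.

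## 4 The Hard Instances

**Definition 1.** A *graph* is a set of constants, called *vertices*, with facts over $E$, $F$, and $D$, called *edges*. There are no loops, and any two vertices are joined by at most one edge. A *coloring* assigns 0 or 1 to each clique so that cliques related by $F^*$ get equal colors and cliques related by $D^*$ get different colors.

Subgraphs are always induced. Embeddings and isomorphisms of colored graphs preserve edges, nonedges, and colors.

**Example 3.** For $L\ge3$, the graph $\mathit{Ring}_L$ consists of disjoint cliques $\vec c_1,\dots,\vec c_L$, the edges needed for $F^*(\vec c_j,\vec c_{j+1})$ with $j<L$, and those needed for $D^*(\vec c_L,\vec c_1)$. It has no coloring. Every proper subgraph has one: if a vertex of $\vec c_j$ is missing, give color 0 to the cliques before $\vec c_j$ and color 1 to those after it.

**Proposition 2.** *There is a countably infinite colored graph $\Omega$ with the following properties.*

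- **(H)** *Every isomorphism between finite colored subgraphs extends to an automorphism.*
- **(E)** *If $A$ is a subgraph of a finite colored graph $A'$, then every embedding of $A$ into $\Omega$ extends to $A'$.*
- **(S)** *Some permutation of $\Omega$ preserves edges and nonedges and swaps the two colors.*

Enumerate $\Omega$ so that its first $k$ vertices form a clique $\vec c_0$ of color 0. Let $\Omega_t$ be the subgraph on the first $t\ge k$ vertices.

**Definition 2.** For $N\ge1$, let $M=\lceil N^{1/(2k+2)}\rceil$. The graph $H(t,N)$ has $N$ *copies* of each vertex of $\vec c_0$ and $M$ copies of each other vertex of $\Omega_t$. Each edge of $\Omega_t$ is reproduced between all copies of its endpoints. Each clique gets the color of its projection to $\Omega_t$.

Choosing one copy of each vertex gives an embedding of $\Omega_t$ into $H(t,N)$. We identify each vertex with its first copy, so $H(t,1)=\Omega_t$.

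**Definition 3.** A *frame* $K$ consists of constants $u_1,\dots,u_m$ and a base instance over them. For graphs $A_1,\dots,A_m$, made disjoint from each other and from $K$, let

$$K\langle A_1,\dots,A_m\rangle=K\cup\bigcup_i\big(A_i\cup\{S(u_i,v)\mid v\text{ is a vertex of }A_i\}\big).$$

Let $Z_t$ be the union, over $3\le L\le t$, of the instances $K\langle \mathit{Ring}_L,\dots,\mathit{Ring}_L\rangle$, each with all its constants renamed apart. Let $a_L$ be the new name of $u_m$ in the instance with index $L$. Finally, let

$$B(K,t,\vec N)=K\langle H(t,N_1),\dots,H(t,N_m)\rangle\cup Z_t .$$

We call the first operand of this union the *main part*. For our queries, it will contribute no answer.

Instances with different parameters are understood to be renamed apart. A fixed program then mentions constants of only finitely many of them. Theorems 2 and 3 allow finitely many exceptions, and renaming constants that a program does not mention preserves its correctness and its cost. We therefore suppress this renaming and assume that programs mention no constant of our instances.

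## 5 Supports

Fix a program $P$ and a frame $K$, and write $W_t=B(K,t,(1,\dots,1))$.

**Definition 4.** Program $P$ *separates at level* $t$ if $P\cup W_t\models Q(a_t)$ and $P\cup W_t\not\models Q(u_m)$.

Replacing $W_t$ by any $B(K,t,\vec N)$ gives the same condition, since the latter contains $W_t$ and projects onto it.

Let $W=\bigcup_tW_t$. Its main part contains $m$ disjoint versions of $\Omega$, which we call *components*. Let $V$ be the set of their vertices. The group $G=\mathrm{Aut}(\Omega)^m$ acts on $V$, fixes all other constants, and maps $W$ onto itself.

Let $\mathcal U$ be the initial model of the Horn theory $P\cup W$. Its elements are the ground terms modulo entailed equality, and it satisfies exactly the entailed facts. The group $G$ acts on $\mathcal U$ and preserves its relations and functions.

**Definition 5.** For $X\subseteq V$, let $G_X$ be the subgroup fixing $X$ pointwise. A finite set $X$ *supports* a tuple $\vec d$ over $\mathcal U$ if $g\vec d=\vec d$ for all $g\in G_X$.

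The next lemma is a known consequence of free amalgamation (Macpherson and Tent 2011, Lemma 2.7; see also Conant 2017, Section 5). We include a proof for completeness.

**Lemma 1.** *Each tuple $\vec d$ over $\mathcal U$ has a least support $\mathrm{supp}(\vec d)$.*

It follows that $\mathrm{supp}(g\vec d)=g\,\mathrm{supp}(\vec d)$, that $\mathrm{supp}(\vec d)=\bigcup_j\mathrm{supp}(d_j)$, and that $\mathrm{supp}(f(\vec d))\subseteq\mathrm{supp}(\vec d)$. Equality can make the last inclusion strict.

**Definition 6.** Let $b=k(2k+2)$. A set of vertices is *heavy* if it contains a clique or at least $b$ vertices of one component. Otherwise it is *light*.

**Lemma 2.** *If $P$ separates at infinitely many levels, then there is a tuple $\vec d$ over $\mathcal U$ with heavy support such that*

- *(a) $\mathcal U\models R(\vec d)$ for some relational predicate $R$, or*
- *(b) $f(\vec d)$ has light support for some function symbol $f$.*

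Intuitively, a light set carries no color. If neither case applies, no rule can pass a color on to another rule, and the program cannot tell a long ring from $\Omega$. Rule (1) gives rise to case (a), and rule (4) gives rise to case (b). Case (a) forces many relational facts and case (b) forces many merges, which yields our central result.

**Theorem 1.** *Let $K$ be a frame, and let $P$ be a program that mentions no constant of the instances and separates at infinitely many levels. Then there are an index $i$ and a level $t_0$ such that, for all $t\ge t_0$ and all $\vec N$,*

$$\mathsf{cost}\big(P,B(K,t,\vec N)\big)\ge N_i^{\,k}.$$

The index $i$ does not depend on $\vec N$. The program is committed to processing one particular component, however large that component is.

## 6 Near-Optimality of the Full Chase

From now on, let $t=k+\lceil\log_2N\rceil$. Let $K$ have one constant and no facts, and let $B_N=B(K,t,N)$.

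**Theorem 2.** *For each $k\ge3$, instance $B_N$ has $\Theta(N^2)$ facts, and the following hold for $\Sigma_k$.*

1. *All answers on $B_N$ follow from its subset $Z_t$, on which the chase derives $O(\log^2N)$ facts.*
2. *Every complete run of $\mathsf{sk}(\Sigma_k)$ on $B_N$ derives $(2+o(1))N^k$ facts.*
3. *For each program $P$ there is an $N_0$ such that, if $N\ge N_0$ and $P$ is correct on $B_N$, then $\mathsf{cost}(P,B_N)\ge N^k$.*
4. *The equivalent program $P^*$ satisfies $\mathsf{cost}(P^*,B_N)=(1+o(1))N^k$.*

Program $P^*$ prunes nothing, as it only inlines $T$. On these instances, goal direction therefore yields no asymptotic gain at all.

Once $\Sigma_k$ is fixed, the pipeline of Benedikt et al. has only finitely many possible outputs, up to renaming. It chooses a singularization, a subset of the rules, a set of body equalities to eliminate, and orders and adornments for the rule bodies. Taking the largest $N_0$ over a finite set of programs gives the following.

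**Corollary 1.** *Suppose that a procedure inspects a base instance in any way and selects, from a fixed finite set, a program that is correct for $\Sigma_k$ on that instance. For all large $N$, the program selected for $B_N$ derives at least $N^k$ facts. In particular, this holds for the pipeline of Benedikt et al. under every abstraction and every sideways information passing strategy.*

The exponent can also be exponential in the number of rules.

**Corollary 2.** *For each $d\ge2$, there is a set of $O(d)$ nonrecursive TGDs and one EGD, with boundedly many atoms per rule and predicates of arity at most three, for which item 3 of Theorem 2 holds with $k=2^d$.*

## 7 Incomparability of Rewritings

We now turn to instances on which large savings are possible. The linear Datalog program $\Pi_k$ searches for a chain of owners, each of whom owns a contradiction. Its additional input predicates are $\mathit{First}$, $\mathit{Next}$, and $\mathit{Last}$.

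$$\mathit{Act}(u)\leftarrow \mathit{First}(u)\tag{7}$$

$$\mathit{Walk}(u,\vec x,\vec y)\leftarrow S(u,x_1)\wedge D^*(\vec x,\vec y)\wedge \mathit{Act}(u)\tag{8}$$

$$\mathit{Walk}(u,\vec x,\vec z)\leftarrow F^*(\vec y,\vec z)\wedge \mathit{Walk}(u,\vec x,\vec y)\tag{9}$$

$$\mathit{Conf}(u)\leftarrow S(u,x_1)\wedge\mathsf{cl}(\vec x)\wedge \mathit{Walk}(u,\vec x,\vec x)\tag{10}$$

$$\mathit{Act}(v)\leftarrow \mathit{Next}(u,v)\wedge \mathit{Conf}(u)\tag{11}$$

$$Q(u)\leftarrow \mathit{Last}(u)\wedge \mathit{Conf}(u)\tag{12}$$

Let $\mathsf{magic}(\Pi_k)$ be its magic sets rewriting with all bindings passed from left to right.

For $m\ge2$, let the frame $K_m$ contain $\mathit{First}(u_1)$, $\mathit{Last}(u_m)$, and $\mathit{Next}(u_i,u_{i+1})$ for $i<m$. For $1\le j\le m$, let $B^j_N=B(K_m,t,\vec N)$, where $N_j=1$ and $N_i=N$ for $i\ne j$. Examining any one component rules out $u_m$ as an answer, but only the $j$-th component is small.

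**Theorem 3.** *For all fixed $k\ge3$ and $m\ge2$, each $B_N^j$ has $\Theta(N^2)$ facts, and the following hold for $\Pi_k$.*

1. *Both $\mathsf{cost}(\Pi_k,B^1_N)$ and $\mathsf{cost}(\mathsf{magic}(\Pi_k),B^m_N)$ are $O(\log^{2k}N)$.*
2. *For each $j\le m$, some Datalog program $P_j$ equivalent to $\Pi_k$ has cost $O(\log^{2k}N)$ on $B^j_N$.*
3. *For each program $P$ and all large $N$, there is at most one $j$ such that $P$ is correct on $B^j_N$ and $\mathsf{cost}(P,B^j_N)<N^k$.*

Thus, an equivalent program that matches magic sets on $B_N^m$ derives $N^k$ facts on $B_N^1$, where materialization is polylogarithmic. No better transformation of the rules alone can remove the overhead of magic sets while keeping their benefits.

Choosing among $r$ programs after seeing the data does not achieve optimality either. Take $m=r+1$. For each large $N$, there is some $B_N^j$ on which each of the $r$ programs is incorrect or derives at least $N^k$ facts, while $P_j$ derives $O(\log^{2k}N)$.

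## 8 Conclusion & Outlook

We showed that one EGD can limit the gain of every fixed rewriting to a factor of two, even when almost all derived facts are irrelevant. We also showed that no finite set of rewritings need be close to optimal on all instances. Our proofs use compactness and give no bound on the threshold $N_0$.

Better guarantees require leaving the model of Section 2. An engine could interleave several programs and stop when one finishes, generate programs that name constants of the data, or use negation. Whether similar bounds hold for the restricted chase remains open.

## Appendix A: Proofs

### A.1 Properties of the Chase

*Proof of Proposition 1.* By induction on the run, $P\cup B$ entails each fact of $I$ and each equality $s\approx\mu(s)$. Induction on $s$ then gives $P\cup B\models s\approx s^{\mathcal J}$.

The set $I$ contains the $\mu$-image of each fact of $B$, so $\mathcal J\models B$. An assignment satisfying a rule body in $\mathcal J$ is a substitution $\sigma$ that maps the body into $I$. Function symbols in heads are applied only to variables, so each head argument $s$ has the value $\mu(\sigma(s))$ in $\mathcal J$. Since no step is possible, the head is true. ∎

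### A.2 Properties of the Infinite Graph

*Proof of Proposition 2.* View a colored graph as a relational structure with one $k$-ary relation per color. Finite colored graphs are closed under isomorphisms and substructures.

Suppose that two of them agree on their intersection, which may be empty. Their *free amalgam* is their union, with no further edges. The vertices of a clique are pairwise adjacent, and so are the vertices of two cliques related by $F^*$ or $D^*$. Each such configuration in the union therefore lies within one of the two graphs, so the union is again a colored graph.

By Fraïssé's theorem (Hodges 1993, Section 7.1), a class with these closure properties is the class of finite substructures of a countable structure satisfying (H), and that structure is unique up to isomorphism. Call it $\Omega$. For (E), embed $A'$ anywhere and adjust the embedding using (H). Swapping the colors of $\Omega$ gives another such structure for the same class, so uniqueness yields (S). ∎

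### A.3 Existence of Least Supports

Call finite sets $X,Y\subseteq V$ *free over* $C$ if $X\cap Y=C$ and no edge joins $X\setminus C$ to $Y\setminus C$. Applying (E) to a free amalgam and then (H), in each component, gives the following property.

**(F)** For finite $X$ and $Y$ and $C\subseteq X\cap Y$, there is a $g\in G_C$ such that $gX$ and $Y$ are free over $C$.

*Proof of Lemma 1.* The elements of $V$ occurring in terms that denote $\vec d$ form a support. It therefore suffices to show that, if $X$ and $Y$ support $\vec d$, so does $C=X\cap Y$.

By (F), choose $g\in G_Y$ such that $g(X\cup Y)$ and $X\cup Y$ are free over $Y$. Then $g\vec d=\vec d$, and $X$ and $gX$ are free over $C$.

Let $p,q\in G_C$ be such that $pX$ and $qX$ are free over $C$. The map that sends $x$ to $px$ and $gx$ to $qx$, for $x\in X$, is an isomorphism of colored subgraphs that respects the components. By (H), it extends to some $\rho\in G$. Since $X$ supports $\vec d$,

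$$p\vec d=\rho\vec d=\rho g\vec d=q\vec d .$$

Now take any $p\in G_C$. By (F), choose $q\in G_C$ such that $qX$ and $X\cup pX$ are free over $C$. Applying the previous paragraph to $(p,q)$ and to $(\mathrm{id},q)$ gives $p\vec d=q\vec d=\vec d$. ∎

### A.4 Existence of a Heavy Tuple

We show that, without such a tuple, the light elements of $\mathcal U$ can be assembled into a model over long rings that misses an answer.

*Proof of Lemma 2.* The instances $W_t$ form a chain, and infinitely many of them do not yield $Q(u_m)$. By compactness, $\mathcal U\not\models Q(u_m)$.

Let $\ell\ge1$ bound the number of body atoms in the rules of $P$. Choose a level $t>\ell b$ at which $P$ separates. Let $A$ be the disjoint union of $\Omega_t$ and $\mathit{Ring}_t$, on fresh vertices, and let

$$B^+=K\langle A,\dots,A\rangle\cup Z_{t-1}.$$

There is a homomorphism from $W_t$ to $B^+$ that identifies the frame of the longest rings with $K$. It maps $a_t$ to $u_m$, so

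$$P\cup B^+\models Q(u_m).\tag{13}$$

Assume that no tuple with heavy support satisfies (a) or (b). We construct a model $\mathcal N$ contradicting (13).

**Placements.** Let $V^+$ be the set of vertices of the $m$ versions of $A$, which we also call components. Definition 6 applies to subsets of $V^+$. A *placement* of $X\subseteq V^+$ is an injection $h:X\to V$ that preserves edges, nonedges, and the index of the component. The set $X$ is light if and only if $h(X)$ is light. We use two properties.

- **(P1)** Each $X$ with at most $\ell b$ vertices per component has a placement. Indeed, $X$ omits a vertex of each ring, so it is colorable by Example 3, and (E) applies.
- **(P2)** Any two placements $h,h'$ of a light set satisfy $h'=gh$ for some $g\in G$. Indeed, their images contain no cliques and hence no colors, so (H) applies.

**Families.** A *family* $\delta$ consists of a light set $\mathrm{dom}\,\delta\subseteq V^+$ and an element $\delta(h)$ of $\mathcal U$ for each placement $h$ of $\mathrm{dom}\,\delta$, such that

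$$\mathrm{supp}(\delta(h))=h(\mathrm{dom}\,\delta)\quad\text{and}\quad\delta(gh)=g\,\delta(h)\ \text{ for all }g\in G.$$

If $h$ places a superset of $\mathrm{dom}\,\delta$, then $\delta(h)$ refers to the restriction of $h$.

- **(P3)** Let $h$ be a placement of $Y$, and let $d$ have a light support contained in $h(Y)$. Then exactly one family $\delta$ satisfies $\mathrm{dom}\,\delta\subseteq Y$ and $\delta(h)=d$.

To see this, note that the domain must be $X=h^{-1}(\mathrm{supp}(d))$, and that we must put $\delta(gh|_X)=gd$. This covers all placements of $X$ by (P2). It is well defined because $h(X)$ supports $d$.

**The structure $\mathcal N$.** The domain consists of all families and one extra element $\bot$. A tuple $\vec\delta$ is *good* if it does not contain $\bot$ and the union $X$ of its domains is light. For a good tuple, choose a placement $h$ of $X$.

- $R(\vec\delta)$ holds in $\mathcal N$ if and only if $R(\vec\delta(h))$ holds in $\mathcal U$.
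- $f(\vec\delta)$ is the family that (P3) associates with $h$ and $f(\vec\delta(h))$.

By (P2), neither definition depends on $h$. A tuple that is not good belongs to no relation, and every function maps it to $\bot$.

A vertex $v\in V^+$ denotes the family that (P3) associates with a placement $h$ of $\{v\}$ and the element denoted by $h(v)$. This is again independent of $h$. Any other constant $c$ denotes the family with empty domain and value $c^{\mathcal U}$.

**$\mathcal N$ satisfies $B^+$.** A fact of $B^+$ contains at most two elements of $V^+$, and these form a light set because $k\ge3$. A placement of this set maps the fact to a fact of $W$. Hence the fact holds in $\mathcal N$.

**$\mathcal N$ satisfies $P$.** Let an assignment $\nu$ satisfy the body of a rule in $\mathcal N$. Each body atom receives a good tuple. Thus no variable is mapped to $\bot$, and $Y=\bigcup_x\mathrm{dom}\,\nu(x)$ has at most $\ell b$ vertices per component. By (P1), $Y$ has a placement $h$. The assignment $\nu_h(x)=\nu(x)(h)$ satisfies the body in $\mathcal U$, so it satisfies the head there.

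Let $s$ be an argument of the head, and let $d$ be its value under $\nu_h$. Then $\mathrm{supp}(d)\subseteq h(Y)$. We claim the following.

> ($*$) If $\mathrm{supp}(d)$ is light, the value of $s$ under $\nu$ is the family that (P3) associates with $h$ and $d$. Otherwise, the value is $\bot$.

This is immediate for variables and constants, so let $s=f(\vec x)$. If $\nu(\vec x)$ is good, then $\mathrm{supp}(d)$ is light, and the claim is the definition of $f$ in $\mathcal N$. Otherwise, the value of $s$ is $\bot$, and $\nu_h(\vec x)$ has heavy support. Since (b) fails, $\mathrm{supp}(d)$ is heavy too. This proves ($*$).

If the head is an equality, both sides have the same value in $\mathcal U$, so by ($*$) they have the same value in $\mathcal N$. If the head is relational, its argument tuple $\vec d$ in $\mathcal U$ has light support, since (a) fails. By ($*$), its arguments in $\mathcal N$ form a good tuple $\vec\delta$ with $\vec\delta(h)=\vec d$. Hence the head holds in $\mathcal N$.

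Thus $\mathcal N$ is a model of $P\cup B^+$. Since $\mathcal U\not\models Q(u_m)$, we have $\mathcal N\not\models Q(u_m)$, which contradicts (13). ∎

### A.5 Counting the Chase Steps

We now reproduce the heavy tuple once for each choice of copies of its vertices.

*Proof of Theorem 1.* Take $\vec d$ from Lemma 2. Choose a component $i$ such that the part $X$ of $\mathrm{supp}(\vec d)$ in that component is heavy.

If $X$ contains a clique, we may assume that it contains $\vec c_0$. To arrange this, apply to component $i$ the permutation from (S) if the clique has color 1, and then an automorphism given by (H). Both permutations preserve $W$ and normalize $G$. They therefore act on $\mathcal U$, transport least supports, and preserve (a) and (b).

**A witnessing fact.** Let the ground terms $\vec s$ denote $\vec d$. In case (a), let $\alpha=R(\vec s)$.

In case (b), let $C=\mathrm{supp}(f(\vec d))$. Since $C$ is light, there is a vertex $v\in X\setminus C$. By (F), some $g\in G_C$ satisfies $v\notin g\,\mathrm{supp}(\vec d)$. Put $\vec s\,'=g\vec s$, and let $\alpha$ be $f(\vec s)\approx f(\vec s\,')$.

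In both cases $P\cup W\models\alpha$. By compactness, there is a $t_0$ such that $P\cup W_{t_0}\models\alpha$ and all vertices of $\alpha$ occur in $W_{t_0}$.

**Its images.** Let $t\ge t_0$ and $B=B(K,t,\vec N)$. By (E), each $H(t,N_j)$ embeds into $\Omega$ by a map fixing $\Omega_t$. After renaming, we may thus assume that $W_t\subseteq B\subseteq W$.

Let $\mathcal E$ be the set of functions that choose a copy in $H(t,N_i)$ for each vertex of $X$. Either $X$ contains $\vec c_0$, or it has at least $b$ vertices, each with at least $N_i^{1/(2k+2)}$ copies. In both cases, $|\mathcal E|\ge N_i^k$.

For $e\in\mathcal E$, property (H) gives some $g_e\in G$ that agrees with $e$ on $X$ and fixes all other constants of $W_t$. Then $g_e(W_t)\subseteq B$, so

$$P\cup B\models g_e\alpha.\tag{14}$$

Consider any complete run of $P$ on $B$, with $I$, $\mu$, and $\mathcal J$ as in Proposition 1. Let $\vec r_e=(g_e\vec s)^{\mathcal J}$. By that proposition and $B\subseteq W$, the tuple $\vec r_e$ denotes $g_e\vec d$ in $\mathcal U$. The support of $g_e\vec d$ meets component $i$ in $e(X)$, and this set determines $e$. Hence the tuples $\vec r_e$ are pairwise distinct.

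**Case (a).** By (14), $I$ contains the $|\mathcal E|$ distinct facts $R(\vec r_e)$. Each fact of $I$ is the $\mu$-image of a fact of $B$ or of a fact added by a step. The arguments of a fact of the first kind denote a tuple supported by at most two vertices, so no $R(\vec r_e)$ is of that kind. The run thus has at least $|\mathcal E|$ steps.

**Case (b).** Let $\Theta=\{f(\vec r_e)\mid e\in\mathcal E\}$ and $\vec r\,'_e=(g_e\vec s\,')^{\mathcal J}$. By (14),

$$\mu(f(\vec r_e))=\mu(f(\vec r\,'_e)).$$

The tuple $\vec r\,'_e$ denotes $g_eg\vec d$. Its support contains no copy of $v$, because $\mathrm{supp}(g\vec d)$ consists of vertices of $W_t$ other than $v$, and $g_e$ maps each of them to one of its own copies. In contrast, the arguments of each term in $\Theta$ denote a tuple whose support does contain a copy of $v$. Hence $f(\vec r\,'_e)\notin\Theta$.

Partition the ground terms by their final representatives. A class with $p\ge1$ members of $\Theta$ has at least $p+1$ terms. Classes start as singletons and each merge unites two of them, so forming this class took at least $p$ merges. Summing over the classes gives at least $|\Theta|=|\mathcal E|$ steps. ∎

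### A.6 Near-Optimality of the Full Chase

*Proof of Theorem 2.* Graph $H(t,N)$ has $kN+O(tM)$ vertices and at least $N^2$ edges, and $Z_t$ has $O(t^2)$ facts. Hence $|B_N|=\Theta(N^2)$.

On any base instance, the chase of $\mathsf{sk}(\Sigma_k)$ adds one $T$-fact per clique. It merges the Skolem terms of two cliques exactly when they are connected by $F^*$, ignoring directions, and it merges nothing else. Rule (4) produces the same merges, so $P^*$ is equivalent to $\Sigma_k$. In a colored graph, connected cliques have equal colors and so are not related by $D^*$. The answers on $B_N$ are therefore $a_3,\dots,a_t$, and item 1 follows.

For item 2, call a clique of $H(t,N)$ a *lift* of its projection to $\Omega_t$. Clique $\vec c_0$ has $N^k$ lifts. Each of the at most $t^k$ other cliques has at most $N^{k-1}M$ lifts. Thus $B_N$ has $(1+o(1))N^k$ cliques. This is the number of $T$-facts added, and it bounds the number of merges. By (E), $\vec c_0$ has an $F^*$-successor in $\Omega$, which lies in $\Omega_t$ for large $t$. The terms of all $N^k$ lifts of $\vec c_0$ are then merged, which takes at least $N^k-1$ steps. Fewer than $t$ facts over $Q$ are added, so item 2 holds.

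For item 3, there is nothing to prove if $P$ is correct on only finitely many $B_N$. Otherwise, $P$ separates at infinitely many levels, and Theorem 1 applies with $m=1$.

For item 4, apply rule (4) exhaustively first, which takes $(1+o(1))N^k$ steps. Now consider one of the at most $t^{2k}$ pairs of cliques of $\Omega_t$ related by $D^*$. The two cliques are disjoint. The vertices of $\vec c_0$ are joined by $E$-edges and thus not by $D$-edges, so at most one of the two cliques meets $\vec c_0$.

If neither clique is $\vec c_0$, the pair has at most $N^{k-1}M^{k+1}=O(N^{k-1/2})$ lifts. If one of them is $\vec c_0$, the terms of its lifts have already been merged, so the pair yields at most $M^k$ facts. The rings contribute $O(t)$ further facts. Rules (5) and (6) therefore take $o(N^k)$ steps. The matching lower bound is item 3. ∎

*Proof of Corollary 2.* Let $E_0,F_0,D_0,S_0$ be the input predicates $E,F,D,S$. For $0\le i<d$ and $R\in\{E,F,D\}$, take the rules

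$$E_i(x,y)\to\exists z.\,J_i(x,y,z),\qquad S_i(u,x)\wedge J_i(x,y,z)\to S_{i+1}(u,z),$$

$$J_i(x,y,z)\wedge J_i(x',y',z')\wedge R_i(x,x')\wedge R_i(x,y')\wedge R_i(y,x')\wedge R_i(y,y')\to R_{i+1}(z,z').$$

Add the rules $F_d(z,z')\to z\approx z'$ and $S_d(u,z)\wedge D_d(z,z)\to Q(u)$.

Apply the TGDs first. By induction on $i\geq 1$, the Skolem terms of depth $i$ correspond to the tuples $\vec x$ of length $2^i$ that satisfy $E(x_p,x_q)$ for all $p<q$. Two such terms are related by $R_i$ exactly when $R$ holds from every vertex of the first tuple to every vertex of the second. Likewise, $S_i(u,z)$ holds exactly when $u$ owns the first vertex of the tuple of $z$.

The EGD thus merges the terms of depth $d$ along $F^*$, for $k=2^d$, and these merges enable only the query rule. A constant is an answer exactly when it owns the first vertex of a clique whose $F^*$-connected class contains a pair related by $D^*$. On $B_N$ the answers are again $a_3,\dots,a_t$, so item 3 applies unchanged. ∎

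### A.7 Incomparability of Rewritings

*Proof of Theorem 3.* The size bound follows as in Theorem 2.

Call $u$ *conflicted* if there are cliques $\vec c$ and $\vec c\,'$ such that $S(u,c_1)$ and $D^*(\vec c,\vec c\,')$ hold and a directed $F^*$-walk leads from $\vec c\,'$ to $\vec c$. Program $\Pi_k$ derives $\mathit{Conf}(u)$ exactly when it derives $\mathit{Act}(u)$ and $u$ is conflicted. Its answers are thus the last elements of the $\mathit{Next}$-walks of conflicted constants from $\mathit{First}$ to $\mathit{Last}$. Owners of rings are conflicted, and owners of colored graphs are not. Hence the answers on each $B^j_N$ are $a_3,\dots,a_t$.

For each program in items 1 and 2, a fact derived over $Z_t$ mentions one owner and at most two cliques of its ring. There are $O(t^3)$ such facts, so it suffices to count the facts derived over the main part.

**Item 1.** On $B^1_N$, program $\Pi_k$ derives $\mathit{Act}(u_1)$ and at most $t^{2k}$ facts $\mathit{Walk}(u_1,\vec x,\vec y)$. It then stops, since $u_1$ is not conflicted.

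Program $\mathsf{magic}(\Pi_k)$ guards each of (7)–(12) by the magic atom of its head. It also has the seed $\mathsf m_Q$ and the following rules.

$$\begin{aligned}
\mathsf m_{\mathit{Conf}}(u)&\leftarrow \mathsf m_Q\wedge \mathit{Last}(u)\\
\mathsf m_{\mathit{Walk}}(u,\vec x,\vec x)&\leftarrow \mathsf m_{\mathit{Conf}}(u)\wedge S(u,x_1)\wedge\mathsf{cl}(\vec x)\\
\mathsf m_{\mathit{Walk}}(u,\vec x,\vec y)&\leftarrow \mathsf m_{\mathit{Walk}}(u,\vec x,\vec z)\wedge F^*(\vec y,\vec z)\\
\mathsf m_{\mathit{Act}}(u)&\leftarrow \mathsf m_{\mathit{Walk}}(u,\vec x,\vec y)\wedge S(u,x_1)\wedge D^*(\vec x,\vec y)\\
\mathsf m_{\mathit{Conf}}(u)&\leftarrow \mathsf m_{\mathit{Act}}(v)\wedge \mathit{Next}(u,v)
\end{aligned}$$

On $B^m_N$, these rules derive $\mathsf m_{\mathit{Conf}}(u_m)$ and at most $t^{2k}$ facts $\mathsf m_{\mathit{Walk}}(u_m,\vec x,\vec y)$, in each of which $\vec x$ and $\vec y$ have the same color. Hence $\mathsf m_{\mathit{Act}}(u_m)$ is not derived, and nothing else is derived over the main part.

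**Item 2.** Program $P_j$ contains rules (8)–(12). It also contains a second version of (8)–(10), in which $\mathit{Act}$, $\mathit{Walk}$, and $\mathit{Conf}$ are replaced by $\mathit{Pos}_j$, $\mathit{Walk}'$, and $\mathit{Conf}'$. Its remaining rules are as follows, for $1\le i<j$.

$$\begin{aligned}
\mathit{Pos}_1(u)&\leftarrow \mathit{First}(u) & \mathit{Pos}_{i+1}(v)&\leftarrow \mathit{Pos}_i(u)\wedge \mathit{Next}(u,v)\\
\mathit{Go}(u)&\leftarrow \mathit{Conf}'(u) & \mathit{Go}(u)&\leftarrow \mathit{Pos}_i(u)\wedge \mathit{Last}(u)\\
\mathit{Go}(u)&\leftarrow \mathit{Next}(u,v)\wedge \mathit{Go}(v) & \mathit{Act}(u)&\leftarrow \mathit{First}(u)\wedge \mathit{Go}(u)
\end{aligned}$$

The last rule restricts (7), so every answer of $P_j$ is an answer of $\Pi_k$. Conversely, let the walk $v_1,\dots,v_r$ witness an answer of $\Pi_k$ on some base instance. If $r<j$, then $P_j$ derives $\mathit{Go}(v_r)$. Otherwise, it derives $\mathit{Conf}'(v_j)$ and $\mathit{Go}(v_j)$. In both cases it derives $\mathit{Go}(v_1)$, then $\mathit{Act}(v_1)$, and finally $Q(v_r)$. Thus $P_j$ is equivalent to $\Pi_k$.

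Over the main part of $B^j_N$, program $P_j$ derives $\mathit{Pos}_i(u_i)$ for $i\le j$ and at most $t^{2k}$ facts $\mathit{Walk}'(u_j,\vec x,\vec y)$. Since $u_j$ is not conflicted and $j\le m$, it derives no $\mathit{Go}$-fact there, and hence nothing else.

**Item 3.** If $P$ is correct on only finitely many of the instances $B^j_N$, the claim is trivial. Otherwise, $P$ separates at infinitely many levels for the frame $K_m$. Let $i$ be the index given by Theorem 1. For all large $N$ and all $j\ne i$, component $i$ of $B^j_N$ is $H(t,N)$, so $\mathsf{cost}(P,B^j_N)\ge N^k$. ∎
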